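# Ratio Consensus over Packet-Dropping Communication Links: A Positivity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Domínguez-García, Hadjicostis, and Vaidya for the running-sum version of the double-iteration (ratio consensus) algorithm. The network is a fixed strongly connected directed graph with self-loops. Each link delivers packets with its own positive probability, independently across links and time steps, and the initial weights are positive. The theorem states that, almost surely, each node's weight is positive infinitely often and its value-to-weight ratio converges, along those times, to the ratio of the initial sums. Our proof observes that a linear inequality between values and weights persists forever if it holds at all nodes just after a step with no drops. In a network of $n$ nodes, $n$ consecutive such steps tighten the inequality by a fixed factor. This gives one explicit error bound, valid for every pattern of drops, from which the theorem and exponential convergence follow. The proof needs no moment recursions, augmented network, eigenvalues, or coefficients of ergodicity.

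## I. Introduction

Many tasks in networked systems, such as fusing sensor readings or dividing a demand among generators, reduce to computing a quotient of two network-wide sums. Over a reliable directed network, this can be done with the double-iteration algorithm, also called push-sum, weighted gossip, or ratio consensus [1], [2]. Each node holds a value and a weight, repeatedly splits both among its out-neighbors, and uses their ratio as its estimate. A dropped packet, however, removes part of both sums and in general changes the limit.

Domínguez-García, Hadjicostis, and Vaidya [3] repaired this by having each node broadcast the running sum of its shares, so that one successful delivery makes up for all earlier losses on a link. Their main result is that the ratios still converge almost surely to the correct quotient when the graph is strongly connected and drops are independent. Their proof derives recursions for the first and second moments and studies the spectrum of an $n^4\times n^4$ matrix, where $n$ is the number of nodes. It then applies two Borel–Cantelli arguments, one for the error and one for the denominators.

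The companion paper [4] and the journal version [5] add a virtual buffer for each link and treat the enlarged system as an inhomogeneous Markov chain, which [4] analyzes with coefficients of ergodicity. The enlarged system is also the basis of [6] and [7]. The asynchronous analysis in [7] converts it into an averaging iteration for the ratios at nodes and buffers. This requires lower bounds on the weights and separate treatment of empty buffers. More recently, Gerencsér and Szemerédi [8], extending [9], obtained convergence at all times of nonzero weight, with a sharp rate given by Lyapunov exponents. They use Oseledets' theorem and Birkhoff's contraction coefficient on the enlarged system.

In this paper we prove the main result of [3] directly from the update rule. Write $y$ for the values, $z$ for the weights, and $\bar v$ for the desired quotient. Instead of following the ratios, we follow the two combinations $\epsilon z\pm(y-\bar v z)$, which obey the same linear update as $y$ and $z$. If they are nonnegative just after a step with no drops, they remain nonnegative whatever is dropped later. After $n$ further consecutive steps with no drops, they exceed a fixed fraction of $\epsilon z$, so $\epsilon$ can be reduced by that fraction. The error is thus measured relative to the weight from the start, and small or vanishing denominators need no separate argument.

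The tightening device is classical. It goes back to the arguments of Markov and Doeblin for stochastic matrices (see [10]), it underlies Birkhoff's projective contraction [11], and it is how a Harnack inequality yields decay of oscillation [12]. Its closest use that we know in this area is by Gerencsér and Hendrickx [13], who study push-sum with losses and *without* running sums, where the limit is random. They subtract a multiple of the weights to make the values nonnegative, and show that a successful broadcast from the heaviest node shrinks the range of the ratios. Conservation of mass for running sums, and the use of favorable blocks of steps, are already in [3], [4]. Our contribution is the reduction: after a step with no drops the algorithm has no backlog, so the device applies to the node variables alone, and conservation of mass centers the bounds at $\bar v$.

Section II fixes the model, and Section III states the algorithm and the main result. Section IV proves two lemmas about a single iteration, and Section V proves convergence. Section VI comments on the limits of the method.

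## II. Preliminaries

This section describes the network and the two problems that the algorithm solves. Inequalities between vectors are entrywise.

### A. Communication Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and a self-loop at every node. As in [3], the pair $(j,i)\in\mathcal E$ denotes a link from $i$ to $j$. Write $\mathcal N_j^-=\{i:(j,i)\in\mathcal E\}$. Let $\mathcal D_i^+$ be the number of links leaving $i$, including its self-loop, and let $\mathcal D^+_{\max}=\max_i\mathcal D_i^+$.

Step $k=0,1,\dots$ takes the system from time $k$ to time $k+1$. Set $x_{ji}[k]=1$ if link $(j,i)$ delivers its packet at step $k$, and $x_{ji}[k]=0$ otherwise. We call the array of these indicators the *delivery pattern*. In the probabilistic model, the indicators are independent and

$$
\Pr\{x_{ji}[k]=1\}=q_{ji}\in(0,1],\qquad (j,i)\in\mathcal E .
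$$

Self-loops may drop packets too. The version in which a node always keeps its own share is the case $q_{jj}=1$.

### B. The Double Iteration over Reliable Links

Let $P$ be the $n\times n$ matrix with $P_{ji}=1/\mathcal D_i^+$ for $(j,i)\in\mathcal E$ and zeros elsewhere. Any node can be reached from any other by a path of at most $n-1$ links, and self-loops pad this path to exactly $n-1$ links. Hence

$$
(P^{n-1})_{ji}\ \ge\ \delta:=(\mathcal D^+_{\max})^{-(n-1)}\qquad\text{for all } i,j. \tag{1}
$$

Over reliable links, the nodes iterate $y[k+1]=Py[k]$ and $z[k+1]=Pz[k]$. The initial values $y_j[0]$ are arbitrary real numbers, and the initial weights $z_j[0]$ are positive. The goal is to compute

$$
\bar v=\frac{1}{Z}\sum_j y_j[0],\qquad\text{where } Z=\sum_j z_j[0].
$$

*1) Average consensus.* With $y_j[0]=v_j$ and $z_j[0]=1$, the number $\bar v$ is the average of the $v_j$.

*2) Resource coordination.* Node $j$ has capacity limits $\pi_j^{\min}<\pi_j^{\max}$, and the network must supply a total $\rho_d$ between $\sum_j\pi_j^{\min}$ and $\sum_j\pi_j^{\max}$. A leader divides $\rho_d$ equally among the nodes it contacts. Let $y_j[0]$ be the portion given to node $j$ (possibly zero) minus $\pi_j^{\min}$, and let $z_j[0]=\pi_j^{\max}-\pi_j^{\min}$. Then $\bar v\in[0,1]$, and the amounts $\pi_j=\pi_j^{\min}+\bar v z_j[0]$ respect the limits and sum to $\rho_d$.

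## III. The Robustified Double-Iteration Algorithm

In the algorithm of [3], node $i$ broadcasts the total $\sigma_i$ of its shares so far. Node $j$ stores the last total $\tau_{ji}$ that it received from $i$. For a state vector $u$ and $k\ge0$, the update is

$$
\sigma_i[k]=\sigma_i[k-1]+u_i[k]/\mathcal D_i^+, \tag{2}
$$

$$
\tau_{ji}[k]=\begin{cases}\sigma_i[k],& x_{ji}[k]=1,\\ \tau_{ji}[k-1],& x_{ji}[k]=0,\end{cases} \tag{3}
$$

$$
u_j[k+1]=\sum_{i\in\mathcal N_j^-}\big(\tau_{ji}[k]-\tau_{ji}[k-1]\big), \tag{4}
$$

with $\sigma_i[-1]=\tau_{ji}[-1]=0$. The nodes run two copies, $u=y$ and $u=z$. Both running sums travel in one packet, so the copies share the same delivery pattern.

***Main Result.*** *Under the model of Section II-A, let $y[0]\in\mathbb R^n$ and $z_j[0]>0$ for all $j$. With probability one, the following hold for every node $j$:*

*(i) $z_j[bn]\ge\delta Z$ for infinitely many integers $b$;*

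*(ii) $y_j[k]-\bar v z_j[k]\to0$ as $k\to\infty$;*

*(iii) $y_j[k]/z_j[k]\to\bar v$ as $k\to\infty$ along all the times at which $z_j[k]>0$.*

Statement (iii) solves average consensus. It also solves resource coordination, since it gives $\pi_j^{\min}+z_j[0]\,y_j[k]/z_j[k]\to\pi_j$ along the same times.

### A. Example

This example shows why the time at which an inequality holds matters. Take two nodes with all four links, $y[0]=(0,4)$, and $z[0]=(1,1)$, so that $\bar v=2$. Suppose that the link from node 2 to node 1 fails at steps 0 and 1, and that nothing else is dropped.

| $k$ | $y[k]$ | $z[k]$ | ratios |
|---|---|---|---|
| 0 | $(0,\ 4)$ | $(1,\ 1)$ | $(0,\ 4)$ |
| 1 | $(0,\ 2)$ | $(1/2,\ 1)$ | $(0,\ 2)$ |
| 2 | $(0,\ 1)$ | $(1/4,\ 3/4)$ | $(0,\ 4/3)$ |
| 3 | $(7/2,\ 1/2)$ | $(3/2,\ 1/2)$ | $(7/3,\ 1)$ |
| 4 | $(2,\ 2)$ | $(1,\ 1)$ | $(2,\ 2)$ |

The inequality $y\le\frac43z$ holds at time 2, but it fails at time 3, when the backlog arrives. We show next that this cannot happen to an inequality that holds just after a step with no drops.

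## IV. Positivity Analysis

Throughout this section the delivery pattern is fixed and arbitrary. A *trajectory* is a sequence $u[0],u[1],\dots$ generated by (2)–(4) from some $u[0]\in\mathbb R^n$. Its *mass* is $M(u)=\sum_j u_j[0]$. The equations are linear, so linear combinations of trajectories are trajectories.

A step is *lossless* if every link delivers at that step. A time $s$ is *clear* if $s=0$ or step $s-1$ is lossless.

**Lemma 1.** *Let $u$ be a trajectory and $s$ a clear time.*

*(a) If $u[s]\ge0$, then $u[k]\ge0$ for all $k\ge s$.*

*(b) If step $s$ is lossless, then $u[s+1]=Pu[s]$.*

*(c) $\sum_j u_j[s]=M(u)$. Moreover, if $u[0]\ge0$, then $\sum_j u_j[k]\le M(u)$ at every time $k$.*

*Proof.* A link $(j,i)$ that fails at step $k$ contributes zero to (4). A link that delivers contributes

$$
\tau_{ji}[k]-\tau_{ji}[k-1]=\big(u_i[l+1]+\dots+u_i[k]\big)/\mathcal D_i^+, \tag{5}
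$$

where $l$ is the step of its previous delivery, or $l=-1$ if there was none. If $k\ge s$, then $l\ge s-1$ because $s$ is clear. So (5) involves only $u[s],\dots,u[k]$, and (a) follows by induction on $k$. For $k=s$, (5) is the single term $u_i[s]/\mathcal D_i^+$, which gives (b).

For (c), sum (2) and (4) over the steps $0,\dots,k-1$. Since $\mathcal D_i^+$ links leave node $i$, we obtain

$$
\sum_{t=0}^{k-1}\sum_i u_i[t]=\sum_{(j,i)\in\mathcal E}\sigma_i[k-1],
\qquad
\sum_{t=1}^{k}\sum_j u_j[t]=\sum_{(j,i)\in\mathcal E}\tau_{ji}[k-1].
$$

Subtracting gives

$$
M(u)-\sum_j u_j[k]=\sum_{(j,i)\in\mathcal E}\big(\sigma_i[k-1]-\tau_{ji}[k-1]\big). \tag{6}
$$

Every term on the right vanishes when $k$ is clear. If $u[0]\ge0$, then $\sigma_i$ is nondecreasing by (a). Since $\tau_{ji}[k-1]$ is a current or earlier value of $\sigma_i$, every term is then nonnegative. ∎

Applied to the weights, parts (a) and (c) give

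$$
0\le z_j[k]\le Z\qquad\text{for all } j,k. \tag{7}
$$

The next lemma says that $n$ consecutive lossless steps give every node a fixed fraction of the mass.

**Lemma 2.** *Suppose that steps $t-n,\dots,t-1$ are lossless, and let $u$ be a trajectory with $u[t-n+1]\ge0$. Then $u_j[t]\ge\delta M(u)$ for every $j$.*

*Proof.* The times $t-n+1,\dots,t$ are clear. By Lemma 1(b), $u[t]=P^{n-1}u[t-n+1]$. By Lemma 1(c), the entries of the nonnegative vector $u[t-n+1]$ sum to $M(u)$. Now apply (1). ∎

## V. Convergence Analysis

We first bound the error for an arbitrary delivery pattern, and then bring in the probabilities.

For $b\ge1$, *block* $b$ consists of steps $(b-1)n,\dots,bn-1$ and ends at time $bn$. A block is *lossless* if all its steps are. Let $N[k]$ be the number of lossless blocks that have ended by time $k$. Put

$$
\epsilon_0=\max_j\left|\frac{y_j[0]}{z_j[0]}-\bar v\right|.
$$

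**Theorem 1.** *Let $y[0]\in\mathbb R^n$ and $z_j[0]>0$ for all $j$. For every delivery pattern, every node $j$, and every time $k$,*

$$
\big|y_j[k]-\bar v z_j[k]\big|\ \le\ \epsilon_0(1-\delta)^{N[k]}\,z_j[k]. \tag{8}
$$

*Proof.* Let $t_0=0$, and let $t_1<t_2<\cdots$ be the end times of the lossless blocks. All these times are clear. Put $\epsilon_r=\epsilon_0(1-\delta)^r$. We show by induction on $r$ that both trajectories

$$
u_r^{\pm}=\epsilon_r z\pm(y-\bar v z)
$$

are nonnegative from time $t_r$ on. Taking $r=N[k]$ then gives (8). By Lemma 1(a), it suffices to check nonnegativity at the time $t_r$ itself.

For $r=0$, this holds by the definition of $\epsilon_0$. Suppose that the claim holds for $r$, and let $t=t_{r+1}$, so that $t-n\ge t_r$. The trajectory $y-\bar v z$ has mass zero, so $M(u_r^\pm)=\epsilon_rZ$. By Lemma 2 and (7),

$$
(u_r^\pm)_j[t]\ \ge\ \delta\epsilon_rZ\ \ge\ \delta\epsilon_r z_j[t]\qquad\text{for every } j.
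$$

Thus $u_{r+1}^\pm=u_r^\pm-\delta\epsilon_r z$ is nonnegative at time $t$. ∎

It remains to count the lossless blocks. Let $p=\prod_{(j,i)\in\mathcal E}q_{ji}^{\,n}>0$ be the probability that a given block is lossless.

**Theorem 2.** *Under the hypotheses of the Main Result, statements (i)–(iii) hold with probability one. For any $\gamma$ with $(1-\delta)^{p/n}<\gamma<1$, the errors in (ii) and (iii) are almost surely $O(\gamma^k)$. Moreover,*

$$
\mathbf E\Big[\big\|y[k]-\bar v z[k]\big\|_\infty^2\Big]\le\epsilon_0^2Z^2(1-p\delta)^{\lfloor k/n\rfloor}. \tag{9}
$$

*Proof.* The blocks are independent, so $N[k]$ is binomial with parameters $\lfloor k/n\rfloor$ and $p$. By the strong law of large numbers, $N[k]/k\to p/n$ almost surely. On this event there are infinitely many lossless blocks, and $(1-\delta)^{N[k]}=O(\gamma^k)$.

Lemma 2, applied to $z$ at the end of each lossless block, gives (i). Bounding $z_j[k]$ by $Z$ on the right of (8) gives (ii). Dividing (8) by $z_j[k]$, when it is positive, gives (iii). Finally, (9) follows from (7), (8), and

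$$
\mathbf E\big[(1-\delta)^{2N[k]}\big]\le\mathbf E\big[(1-\delta)^{N[k]}\big]=(1-p\delta)^{\lfloor k/n\rfloor}. \qquad ∎
$$

This completes the proof of the Main Result. The remarks below are not needed for it.

**Remark 1 (the statements in [3]).** Theorem 2 of [3] asserts that $z[k]-\alpha y[k]\to0$ almost surely, where $\alpha=1/\bar v$. Since $z-\alpha y=-\alpha(y-\bar v z)$, this is (ii), and (9) gives the geometric mean-square decay found in its proof. Theorem 5 of [3] asserts, for unit initial weights, that $z_j[bn]\ge C$ infinitely often, where $C=\delta n/(n+m)$ and $m=|\mathcal E|$. This follows from (i), because $\delta Z=\delta n>C$. Theorem 6 of [3] is (iii) restricted to times at which $z_j[k]>C$.

Those theorems assume a common delivery probability $q$, and the definition of $\alpha$ requires $\bar v\ne0$. Statements (i)–(iii) need neither assumption. They give the full claim announced as the main result of [3], with link-dependent probabilities and all times of positive weight.

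**Remark 2 (an intermediate estimate).** Theorem 3 of [3] gives the lower bound $q^n$ for the conditional probability that $z_j\ge C$ at the end of the next block. For completeness, here is its path argument in our notation. By (2) and (6), the $m$ quantities $\sigma_i[t]-\tau_{hi}[t-1]$, $(h,i)\in\mathcal E$, of the $z$ iteration sum to $Z$. They are determined by the steps before $t$. Choose a link $(h,i)$ whose quantity is at least $Z/m$, and follow it with a walk of exactly $n-1$ links from $h$ to $j$. Given the past, these $n$ links deliver at steps $t,\dots,t+n-1$, respectively, with probability at least $(\min_{e\in\mathcal E}q_e)^n$. In that case (5) gives $z_j[t+n]\ge\delta Z/m$, which exceeds $C$ when $Z=n$.

**Remark 3 (weaker hypotheses).** Independence is used only to count lossless blocks. Statements (i)–(iii) hold for every delivery pattern with infinitely many such blocks. They also hold if some, but not all, of the initial weights are zero, as allowed in [4]. In that case Lemma 2 shows that every entry of $z[t_1]$ is positive. The induction in Theorem 1 can then start at $r=1$, with $\epsilon_1=\max_j|y_j[t_1]/z_j[t_1]-\bar v|$ and $\epsilon_{r+1}=(1-\delta)\epsilon_r$.

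## VI. Concluding Remarks

The convergence theorem of [3] follows from linearity, conservation of mass, and the persistence of nonnegativity after a lossless step. These facts give the single inequality (8), which controls the absolute error and the ratio error together.

The rates are explicit but conservative, because the proof credits progress only to blocks in which every link works. We do not recover the exact moment recursions of [3] or the sharp exponent of [8]. Nor does the argument, as written, cover schedules under which the links can never all deliver at the same step, as can happen in the asynchronous model of [7].

## References

[1] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE Symp. Foundations of Computer Science*, 2003.

[2] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, "Weighted gossip: Distributed averaging using non-doubly stochastic matrices," in *Proc. IEEE Int. Symp. Information Theory*, 2010.

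[3] A. D. Domínguez-García, C. N. Hadjicostis, and N. H. Vaidya, "Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part I: Statistical moments analysis approach," arXiv:1109.6391, 2011.

[4] N. H. Vaidya, C. N. Hadjicostis, and A. D. Domínguez-García, "Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II: Coefficients of ergodicity analysis approach," arXiv:1109.6392, 2011.

[5] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Automatic Control*, vol. 61, no. 6, pp. 1492–1507, 2016.

[6] L. Su, "On the convergence rate of average consensus and distributed optimization over unreliable networks," arXiv:1606.08904.

[7] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634, 2018.

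[8] B. Gerencsér and L. Szemerédi, "Convergence rate analysis of ratio consensus algorithms with column-allowable matrices," arXiv:2605.28455, 2026.

[9] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," arXiv:1901.11374.

[10] E. Seneta, *Non-negative Matrices and Markov Chains*. Springer, 2006.

[11] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[12] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, pp. 577–591, 1961.

[13] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193.
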